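# A DICHOTOMY AND A SHARP THRESHOLD FOR NONPARAMETRIC CHANGE-POINT ESTIMATION UNDER ARBITRARY DEPENDENCE

Claude

*Autonomous unpublished manuscript*

Two sequences of length $n$, with unknown marginal laws $P$ and $Q$ and an otherwise arbitrary joint law, are spliced at an independent, uniformly distributed point. We study the minimax probability of finding this point exactly. For every family of pairs $(P,Q)$, this probability either equals that of a blind guess for all $n$ or is bounded away from zero. For the pairs at distance at least $b$ in the seminorm generated by a uniformly bounded family of functions, we determine the critical value of $b$ that separates the two cases. For families of sets, the second case occurs if and only if the Littlestone dimension is finite. A randomized estimator without tuning parameters then succeeds with probability at least $\frac12\exp(-Cb^{-2})$, where $C$ depends on the family, and the power $b^{-2}$ is optimal. For the Kolmogorov–Smirnov norm, no estimator improves on a blind guess in the worst case, even when $b=1$.

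**1. Introduction.** A nonparametric change-point problem is usually specified by a seminorm $N$ on signed measures, generated by a family of functions $\mathcal F$. The marginal laws $P$ and $Q$ before and after the change are unknown, apart from a lower bound on $N(P-Q)$. For independent data this formulation goes back to Carlstein [7] and to Dümbgen [10], who allowed Vapnik–Chervonenkis (VC) families of sets. Ben Hariz, Wylie and Zhang [3] showed that the same estimators keep the rate $1/n$ for nonstationary sequences whose correlations at lag $j$ are at most $Cj^{-\rho}$, however small $\rho>0$ may be.

The dependence thus disappears from the rate in [3], but it remains in the constants. In this paper we ask for which seminorms it can be removed altogether. When does $N(P-Q)\ge b$, with no other hypothesis, allow one to find the change-point with a probability bounded below uniformly in the sequence length and in the joint law?

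Other work on localization restricts the dependence in some way. Madrid Padilla, Yu, Wang and Rinaldo [18] obtained nearly minimax rates in the Kolmogorov–Smirnov norm for independent data. Betken [4] treated rank estimators under long-range dependence, and Cai, Xu and Zhou [6] treated high-dimensional nonstationary sequences. Ryabko and Ryabko [20] proved consistency for each fixed pair of independent stationary ergodic processes. Hore and Ramdas [15] gave distribution-free confidence sets for independent exchangeable segments. Bleakley [5] asked whether one can do better than chance with only three observations. We know of no earlier study of the question above.

We prove three results. The first is that any uniform advantage over a blind guess, at a single sequence length, can be amplified into exact recovery with probability bounded below at all lengths. The second identifies, for every uniformly bounded $\mathcal F$, the value of $b$ at which such an advantage appears. It is governed by an order property of $\mathcal F$, and neither finite VC dimension nor finite bracketing numbers guarantee an advantage. The third gives an explicit estimator and a quantitative bound for families of sets of finite Littlestone dimension, for Hilbert seminorms and for the weighted moment seminorms of [3].

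Several ideas are borrowed. That an arbitrary bounded sequence can fluctuate at only a few scales near a typical point underlies the prediction results of Drucker [9] and of Qiao and Valiant [19]. We measure these fluctuations by analogues of the $\beta$-numbers of Jones [17]. Our estimator was suggested by the hook walk of Greene, Nijenhuis and Wilf [13], and the amplification uses a hybrid argument as in [12]. Ramsey's theorem is used as Alon, Livni, Malliaris and Moran [2] used it for private learning. One step of Lemma 3 follows the proof of the quantitative Krein theorem [8, 11].

**2. Main results.** Let $E$ be a measurable space. An *array with marginals* $(P,Q)$ is a random sequence $(Y_i,Z_i)_{i=1,\dots,n}$ in $E\times E$ with $\mathscr L(Y_i)=P$ and $\mathscr L(Z_i)=Q$ for all $i$. Nothing else is assumed about its law. If the change occurs at $k\in\{1,\dots,n-1\}$, we observe

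$$X^k=(Y_1,\dots,Y_k,Z_{k+1},\dots,Z_n).$$

The Gaussian and linear models in Examples 4 and 5 of [3] have this form. Estimators $\hat k$ may be randomized. For a family $\mathcal P$ of pairs of laws, put

$$S(\hat k)=\frac1{n-1}\sum_{k=1}^{n-1}\mathbb P\big(\hat k(X^k)=k\big),\qquad V_n(\mathcal P)=\sup_{\hat k}\,\inf S(\hat k),\tag{2.1}$$

where the infimum is over all arrays with marginals in $\mathcal P$, and is $1$ if $\mathcal P$ is empty. As in [3], the marginals may therefore depend on $n$.

A uniform guess shows that $V_n\ge1/(n-1)$. One cannot expect $V_n$ to be near $1$, since the two sequences may coincide with probability one minus the total variation distance between $P$ and $Q$. The question is whether $V_n$ tends to zero. From now on, $C$ denotes an absolute constant whose value may change.

THEOREM 1. *For every family $\mathcal P$, either $V_n(\mathcal P)=1/(n-1)$ for all $n\ge2$, or $\inf_nV_n(\mathcal P)>0$. More precisely, if $V_L(\mathcal P)>1/(L-1)+\eta$ for some $L$ and some $\eta>0$, then*

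$$V_n(\mathcal P)\ge\frac1{4L^3}\exp(-CL^2/\eta^2)\qquad\text{for all }n\ge2.\tag{2.2}$$

We next decide which alternative holds for a given seminorm. Let $\mathcal F$ be a nonempty family of measurable functions from $E$ to $[0,1]$. Write $\nu(f)=\int f\,d\nu$, and set

$$N(\nu)=\sup_{f\in\mathcal F}|\nu(f)|,\qquad \mathcal P_b=\{(P,Q):N(P-Q)\ge b\}.$$

We assume that $\sup_{f}\sum_iw_if(x_i)$ is a measurable function of $(x_i)$ for every finite sequence of weights $(w_i)$.

A sequence $x_1,\dots,x_\ell$ in $E$ is a *$b$-ladder* if for each $j<\ell$ there is $f_j\in\mathcal F$ such that

$$f_j(x_{i'})-f_j(x_i)\ge b\qquad\text{whenever }i\le j<i'.$$

Define

$$b_*(\mathcal F)=\sup\{b\ge0:\text{ there are $b$-ladders of every length}\}.$$

THEOREM 2. (a) *If $b>b_*(\mathcal F)$, then $\inf_nV_n(\mathcal P_b)>0$.*

(b) *If there are $b$-ladders of every length, in particular if $b<b_*(\mathcal F)$, then $V_n(\mathcal P_b)=1/(n-1)$ for all $n\ge2$. Moreover, for every $n$, every estimator and every $\varepsilon>0$, there is a stationary array with marginals in $\mathcal P_b$ for which the laws of $\hat k(X^k)$, $1\le k<n$, are all within $\varepsilon$ of a single law in total variation.*

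The last assertion excludes approximate localization as well. The arrays used to prove it are functions of geometrically mixing Markov chains. This does not conflict with [3], where the constant in the correlation bound may not depend on $n$. The estimator in (a) depends on $\mathcal F$ and $b$, and our proof gives no explicit lower bound.

EXAMPLE 1. For indicators of half-lines, every strictly monotone sequence in the appropriate direction is a $1$-ladder. Thus part (b) applies to the Kolmogorov–Smirnov norm even at $b=1$, although this family is VC and has finite bracketing numbers under every law.

EXAMPLE 2. On $E=[0,1]$, let $\mathcal F$ consist of the functions $(1-s)g+s\mathbb 1_D$, where $s\in[0,1]$ is fixed, $g:E\to[0,1]$ is $1$-Lipschitz and $D$ is a left or right half-line. Then $N$ is a mixture of the Wasserstein and Kolmogorov–Smirnov distances. Taking $g=0$ gives $s$-ladders of every length. A long ladder contains two nearby points, at which any $f\in\mathcal F$ differs by little more than $s$. Hence $b_*=s$, and every value in $[0,1]$ occurs as a threshold.

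EXAMPLE 3. Let $E$ be the unit ball of a separable Banach space and let $\mathcal F=\{(1+x^*)/2:\|x^*\|\le1\}$. This describes a change in the mean. By a criterion of James [16], $b_*=0$ if and only if the space is superreflexive.

We now define an explicit estimator. Extend the observations by $X_i=X_1$ for $i<1$ and $X_i=X_n$ for $i>n$. The letters $h,h'$ always denote elements of $\{1,2,4,\dots\}$. A *window* is a pair $(t,h)$ with $t\in h\mathbb Z$. Its *weight* is $h^2N(\Delta_{t,h})^3$, where

$$\Delta_{t,h}=\frac1h\sum_{i=t+1}^{t+h}\delta_{X_i}-\frac1h\sum_{i=t-h+1}^{t}\delta_{X_i}.$$

Let $m$ be the largest power of two not exceeding $n-1$. Start at the window $(0,2m)$. From $(t,h)$, move to one of the windows $(t',h')$ with

$$h'<h,\qquad|t'-t|<2h,\tag{2.3}$$

chosen with probability proportional to its weight. On reaching a window $(t,1)$, output $t$. If at some step all available weights vanish, output $1$. We call this the *walk estimator*. It uses only the data and $N$.

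For a family of sets $\mathcal D$, let $d(\mathcal D)$ be its dual Littlestone dimension. This is the supremum of the depths of complete binary trees, with internal nodes labeled by sets in $\mathcal D$, that have the following property: for each branch, some point lies in the labels at which the branch turns right and outside those at which it turns left. By a theorem of Shelah (see [14], Lemma 6.7.9, and [2]), the following are equivalent: $d(\mathcal D)$ is finite, the Littlestone dimension of $\mathcal D$ is finite, and the $1$-ladders of $\mathcal D$ have bounded length. Singletons and affine hyperplanes are examples.

THEOREM 3. *Let $N(P-Q)\ge b>0$, and assume one of the following.*

(i) *$N(\nu)=\sup_{D\in\mathcal D}|\nu(D)|$, and $\sigma^2=d(\mathcal D)<\infty$.*

(ii) *$N(\nu)=\|\int\Phi\,d\nu\|$, where $\Phi$ maps $E$ measurably into a separable Hilbert space, and $\mathbb E\|\Phi-\mathbb E\Phi\|^2\le\sigma^2$ under both $P$ and $Q$.*

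(iii) *$N(\nu)=\sum_fc_f|\nu(f)|$ for countably many real functions $f$ and weights $c_f>0$, and $\sigma=\sum_fc_f(P(f^2)+Q(f^2))^{1/2}<\infty$.*

*Then, for every $n\ge2$ and every array with marginals $(P,Q)$, the walk estimator satisfies*

$$S(\hat k)\ge\tfrac12\exp(-C\sigma^2/b^2).$$

For families of sets there are consequently just two kinds of behavior.

COROLLARY 1. *Let $\mathcal F=\{\mathbb 1_D:D\in\mathcal D\}$, where $\mathcal D$ contains a set other than $\varnothing$ and $E$, and let $0<b\le1$. If $d(\mathcal D)=\infty$, then $V_n(\mathcal P_b)=1/(n-1)$ for all $n\ge2$. Otherwise*

$$\tfrac12\exp\big(-Cd(\mathcal D)/b^2\big)\le\inf_nV_n(\mathcal P_b)\le\limsup_{n\to\infty}V_n(\mathcal P_b)\le2^{-\lfloor1/(4b^2)\rfloor}.\tag{2.4}$$

REMARK 1. For stationary arrays the average over $k$ in (2.1) can be removed. Apply an estimator designed for length $n'=\lfloor\delta n\rfloor$ to a uniformly chosen run of $n'$ observations. If $\delta n\le k\le(1-\delta)n$, each position of $k$ relative to the run has probability at least $1/n$. The success probability at every such $k$ is therefore at least $(n'-1)/n$ times the average success probability at length $n'$. Ergodicity is not needed.

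REMARK 2. The estimators of [3], which maximize a weighted difference of empirical measures, have no such uniform guarantee. Take $N(\nu)=|\int x\,d\nu|$ and any of their weight exponents $\gamma\in[0,1)$. Let $Y$ be a stationary chain on $\{-2,2\}$ that changes state with probability $p$, let $Z_i=Y_i+1$, and let $k/n\to\theta\in(0,1)$. Comparing their criterion at $k$ and $k\pm1$ shows that exact recovery requires

$$X_k\le c+o_p(1),\qquad X_{k+1}\ge c-o_p(1),\qquad c=(1-\gamma)(1-\theta)+\gamma\theta\in(0,1).$$

This has limiting probability $p/2$, which can be made arbitrarily small without changing $P$ and $Q$.

The following picture may help in reading the proofs. A jump in the mean of a fixed function is visible at every scale. Noise can imitate it at any given scale, but each imitation uses variance of order $b^2$. Near a typical point, only about $\sigma^2/b^2$ scales are therefore ambiguous, and the walk loses a constant factor at each. When $P$ and $Q$ are unknown, the function must also be chosen from the data. A long ladder obstructs this choice, because every cut of a ladder is separated by some function. Theorem 2 says that this is the only obstruction.

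**3. Proofs.** We first analyze the walk, which leads to Proposition 1 and Theorem 3. Theorem 1 is deduced from Proposition 1, and Theorem 2(a) from Theorem 1.

Fix the data and $k\in\{1,\dots,n-1\}$. A window $(t,h)$ *covers* $k$ if $|t-k|<h$. For $h\le m$, let $G_h$ be the total weight of the covering windows $(t,h')$ with $h'\le h$. Let $W_h$ be any upper bound for the total weight of the noncovering windows $(t,h')$ with $h'\le h$ and $|t-k|<6h$. Let $\pi_k$ be the probability, given the data, that the walk outputs $k$.

LEMMA 1. *If $G_1\ge\lambda>0$, then*

$$-\log\pi_k\le\sum_{h\le m}\left[\mathbb 1_{G_h<\lambda h^2}\log4+\log\Big(1+\frac{W_h}{\max(G_h,\lambda h^2)}\Big)\right].\tag{3.1}$$

PROOF. Suppose the walk is at a covering window $(t,2h)$. By (2.3), every covering window $(t',h')$ with $h'\le h$ is available, and every available window has $|t'-k|<6h$. Set $G_{1/2}=0$, $u_1=1$ and

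$$U_h=\sum_{h'\le h}(G_{h'}-G_{h'/2})u_{h'},\qquad u_{2h}=\frac{U_h}{G_h+W_h}.$$

By induction, the walk started at any covering window $(t,h)$ outputs $k$ with probability at least $u_h$. The initial window covers $k$, so $\pi_k\ge u_{2m}$.

We have $U_1=G_1$ and $U_{2h}=U_h(G_{2h}+W_h)/(G_h+W_h)$ for $h<m$. With the convention $G_{2m}=\infty$, it follows that

$$u_{2m}=\prod_{h\le m}\frac{1+W_h/G_{2h}}{1+W_h/G_h},\qquad-\log u_{2m}=\sum_{h\le m}\int_{G_h}^{G_{2h}}\frac{W_h}{x+W_h}\,\frac{dx}x.$$

The part of the $h$th integral with $x\ge\lambda h^2$ is at most the second term in (3.1).

Now let $G_h\le x<\min(G_{2h},\lambda h^2)$, and let $h'\le h$ be least with $x<\lambda h'^2$. Since $x\ge\lambda$, we have $h'\ge2$ and $x\in[\lambda h'^2/4,\lambda h'^2)$. Also $G_{h'}\le x<\lambda h'^2$. The ranges of integration are disjoint, and each interval $[\lambda h'^2/4,\lambda h'^2)$ has $dx/x$-measure $\log4$. This gives the first term. □

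We next control the weight of the noncovering windows. Until the end of the proof of Proposition 1, the sequences $Y$ and $Z$ need not have constant marginals. Both are extended to $\mathbb Z$ by repeating their end values, which agrees with the extension of $X^k$. Intervals are intervals of integers.

For a sequence $\xi$ and an interval $A$, let $\bar\xi_A=|A|^{-1}\sum_{i\in A}\delta_{\xi_i}$ and

$$\beta^\xi(A)=\frac1{|A|}\max_IN\Big(\sum_{i\in I}(\delta_{\xi_i}-\bar\xi_A)\Big).$$

The maximum is over initial segments $I$ of $A$, or equivalently over final segments. For every subinterval $I\subset A$,

$$|I|\,N(\bar\xi_I-\bar\xi_A)\le2|A|\beta^\xi(A),\qquad|I|\,\beta^\xi(I)\le2|A|\beta^\xi(A).\tag{3.2}$$

Indeed, the first left side is the seminorm of a difference of two centered partial sums on $A$. The second is the seminorm of one such sum minus a convex combination of two others.

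If $|J|$ is a power of two, the *dyadic parts* of $J$ are $J$ and the intervals obtained from it by repeated halving. For such a part $A$, put $\alpha^\xi(A)=N(\bar\xi_{A'}-\bar\xi_A)$, where $A'$ is either half of $A$. Put $\alpha^\xi(A)=0$ if $|A|=1$.

ASSUMPTION 1. For $\xi=Y$ and $\xi=Z$, every interval $J$ whose length is a power of two, and every $\varepsilon>0$,

$$\mathbb E\sum_{A}|A|\,\mathbb 1_{\alpha^\xi(A)>\varepsilon}\le|J|\,\sigma^2/\varepsilon^2,$$

where the sum is over the dyadic parts of $J$.

A *cell* is an interval $B=(jh,(j+1)h]$ with $j\in\mathbb Z$ and $h\le m$. Let $B^*$ be the concentric interval of length $5h$. For cells $A$ and $B$, write $A\prec B$ if $|A|\le|B|$ and $\operatorname{dist}(A,B)\le6|B|$. Define

$$\omega(B)=\beta^Y(B^*)+\beta^Z(B^*),\qquad e(B)^3=\sum_{A\prec B}\Big(\frac{|A|}{|B|}\Big)^2\omega(A)^3.$$

Note that $e(B)\ge\omega(B)$. Finally, let $\Psi(u)=\min(u^3,u^{3/2})$.

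LEMMA 2. *Under Assumption 1, for every $a>0$,*

$$\frac1m\,\mathbb E\sum_{\text{cells }B\subset(0,m]}|B|\,\Psi\big(e(B)/a\big)\le C\sigma^2/a^2.$$

PROOF. Fix $\xi\in\{Y,Z\}$ and omit it from the notation. Let $A$ have left and right halves $A'$ and $A''$. Either an initial segment of $A$ lies in $A'$, or its complement lies in $A''$. Hence

$$\beta(A)\le\tfrac12\alpha(A)+\tfrac12\max\{\beta(A'),\beta(A'')\}.$$

By iteration, $\beta(A)>\varepsilon$ implies that, for some $r\ge0$, a dyadic part of $A$ of length $2^{-r}|A|$ has $\alpha>(\varepsilon/2)(3/2)^r$. Summing over the dyadic parts of $J$, we get

$$\mathbb E\sum_A|A|\,\mathbb 1_{\beta(A)>\varepsilon}\le\frac{4|J|\sigma^2}{\varepsilon^2}\sum_{r\ge0}2^r(4/9)^r=\frac{36|J|\sigma^2}{\varepsilon^2}.\tag{3.3}$$

Let $\mathcal B$ be the set of cells in $(-6m,7m]$. Partition $\mathbb Z$ into intervals $J$ of length $8m$, with an independent uniform shift. At most four of them meet $\bigcup_{B\in\mathcal B}B^*$. With probability at least $3/8$, a given $B^*$ lies in a dyadic part $A$ of length $8|B|$, and then $\beta(B^*)\le4\beta(A)$ by (3.2). The cells $B$ associated with a given $A$ have total length at most $|A|$. Thus (3.3) gives

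$$\mathbb E\sum_{B\in\mathcal B}|B|\,\mathbb 1_{\omega(B)>\varepsilon}\le Cm\sigma^2/\varepsilon^2.$$

Since $\int_0^\infty\Psi'(u)u^{-2}\,du<\infty$, integration yields

$$\mathbb E\sum_{A\in\mathcal B}|A|\,\Psi(\omega(A)/s)\le Cm\sigma^2/s^2\qquad(s>0).\tag{3.4}$$

The function $v\mapsto\min(v,\sqrt v)$ is subadditive, so

$$\Psi(e(B)/a)\le\sum_{A\prec B}\Psi\big((|A|/|B|)^{2/3}\omega(A)/a\big).$$

If $A\prec B\subset(0,m]$, then $A\in\mathcal B$. For given $A$ and $r$, at most $15$ cells $B$ satisfy $A\prec B$ and $|B|=2^r|A|$. Applying (3.4) with $s=2^{2r/3}a$, we bound the quantity in the lemma by $C\sigma^2a^{-2}\sum_r2^r2^{-4r/3}$. □

PROPOSITION 1. *Suppose Assumption 1 holds. Let $f$ satisfy $|\nu(f)|\le N(\nu)$ for all finitely supported $\nu$. Let $T$ be uniform on $\{1,\dots,m\}$ and independent of $(Y,Z)$. If*

$$\zeta=f(Z_{T+1})-f(Y_T)$$

*has mean at least $b>0$ and variance at most $4\sigma^2$, then the walk estimator satisfies*

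$$\mathbb P\big(\hat k(X^T)=T\big)\ge\exp(-C\sigma^2/b^2).$$

PROOF. We may assume $\mathbb E\zeta=b$. Put $a=b/2$. For $h\le m$, let $B_h$ be the cell of length $h$ containing $T$, and let $\mathcal G_h$ be generated by $(Y,Z)$ and $B_h$. Let $\mathcal G_{2m}$ be trivial. Set $\zeta_h=\mathbb E(\zeta\mid\mathcal G_h)$ and $e_h=e(B_h)$. Thus

$$\zeta_h=\bar Z_{B_h+1}(f)-\bar Y_{B_h}(f)\qquad(h\le m).$$

We claim that, on the event that $\zeta_h>a$ for all $h\le m$,

$$-\log\pi_T\le C\sum_{h\le m}\frac a{\zeta_h}\Psi(e_h/a).\tag{3.5}$$

A window $(t,h')$ that does not cover $T$ involves only $Y$ or only $Z$. By (3.2), $N(\Delta_{t,h'})\le20\,\omega(A)$ for the cell $A=(t-h',t]$. In Lemma 1 we may therefore take $W_h=h^2(20e_h)^3$.

Next choose $t\in h\mathbb Z$ with $|t-T|\le h/2$. In $\Delta_{t,h}$, replace each $\delta_{Y_i}$ by $\bar Y_{B_h^*}$ and each $\delta_{Z_i}$ by $\bar Z_{B_h^*}$. The result is

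$$(1-|t-T|/h)\,(\bar Z_{B_h^*}-\bar Y_{B_h^*}).$$

The replacement concerns at most three intervals, so by (3.2) the error has seminorm at most $30\,\omega(B_h)$. Also $N(\bar Z_{B_h^*}-\bar Y_{B_h^*})\ge\zeta_h-10\,\omega(B_h)$. Hence

$$G_h\ge h^2(\zeta_h/2-35e_h)_+^3.$$

At the last level we have directly $G_1=N(\delta_{Z_{T+1}}-\delta_{Y_T})^3\ge\zeta_1^3>a^3$. So Lemma 1 applies with $\lambda=(a/4)^3$.

Write $u=e_h/a$. If $e_h\le\zeta_h/140$, then $G_h\ge h^2(\zeta_h/4)^3\ge\lambda h^2$. The $h$th term of (3.1) is then at most $C(e_h/\zeta_h)^3$, and

$$\frac{\zeta_h}a\Big(\frac{e_h}{\zeta_h}\Big)^3\le\min(u^3,u)\le\Psi(u).$$

If $e_h>\zeta_h/140$, then $u>1/140$ and $\zeta_h/a<140u$. The $h$th term is at most $\log4+\log(1+Cu^3)\le Cu^{1/2}$, and its product with $\zeta_h/a$ is at most $C\Psi(u)$. This proves (3.5).

The event on which (3.5) holds may be rare, so we change the measure. Define $q_{2m}=1$ and

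$$q_h=q_{2h}\,\frac{(\zeta_h-a)_+}{\mathbb E[(\zeta_h-a)_+\mid\mathcal G_{2h}]},$$

with $q_h=0$ when $q_{2h}=0$. The denominator is at least $(\zeta_{2h}-a)_+$. By induction it is positive whenever $q_{2h}>0$, and

$$0\le q_h\le(\zeta_h-a)_+/a.\tag{3.6}$$

The sequence $q_{2m},q_m,\dots,q_1$ is a martingale of mean one. Let $\tilde{\mathbb E}$ denote expectation under the law with density $q_1$. Under this law, $\zeta_h>a$ for all $h$ almost surely. Since $\zeta_h$ and $e_h$ are $\mathcal G_h$-measurable, (3.5), (3.6) and Lemma 2 give

$$\tilde{\mathbb E}(-\log\pi_T)\le C\sum_{h\le m}\mathbb E\,\Psi(e_h/a)\le C\sigma^2/a^2.$$

Moreover, $\tilde{\mathbb E}\log q_1\le\log\mathbb Eq_1^2\le\log(1+4\sigma^2/a^2)$. By Jensen's inequality,

$$\mathbb E\pi_T\ge\tilde{\mathbb E}(\pi_T/q_1)\ge\exp\big(\tilde{\mathbb E}\log\pi_T-\tilde{\mathbb E}\log q_1\big)\ge\exp(-C\sigma^2/b^2).\qquad\square$$

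3.1. *Proof of Theorem* 3. Since $m>(n-1)/2$, it suffices to verify the hypotheses of Proposition 1, up to absolute factors in $b$ and $\sigma$.

In case (ii), orthogonality of the Haar functions gives

$$\sum_A|A|\,\alpha^\xi(A)^2=\sum_{i\in J}\|\Phi(\xi_i)-\bar\xi_J(\Phi)\|^2\le\sum_{i\in J}\|\Phi(\xi_i)-v\|^2\tag{3.7}$$

for every vector $v$. Assumption 1 follows from Markov's inequality. Take $f=\langle u,\Phi\rangle$, where $u$ is the unit vector in the direction of $Q(\Phi)-P(\Phi)$.

In case (iii), apply (3.7) to each function and use Minkowski's inequality to obtain $\mathbb E\sum_A|A|\alpha^\xi(A)^2\le|J|\sigma^2$. In Proposition 1 use the function $\sum_fc_f\operatorname{sign}(Q(f)-P(f))f$. This series converges absolutely on a set of full measure for $P$ and $Q$, to which we may restrict.

In case (i), take $f=\pm\mathbb 1_D$ with $Q(f)-P(f)\ge b/2$. Note that $d=d(\mathcal D)\ge1$. We use the bound on sequential Rademacher complexity of Alon et al. [1], applied to the dual family. It states that if $s_1,\dots,s_K$ are independent fair signs and each $D_l\in\mathcal D$ is a function of $s_1,\dots,s_{l-1}$, then

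$$\mathbb E\sup_{x\in E}\Big|\sum_{l\le K}s_l\mathbb 1_{D_l}(x)\Big|\le C\sqrt{dK}.\tag{3.8}$$

Fix $J$, a deterministic sequence $\xi$ and $\varepsilon<1$; larger $\varepsilon$ are trivial. Call a dyadic part $A$ *active* if $\alpha^\xi(A)>\varepsilon$. For an active part we can choose $D_A\in\mathcal D$ and name its halves $A^+$ and $A^-$ so that

$$\bar\xi_{A^+}(D_A)-\bar\xi_{A^-}(D_A)>2\varepsilon.$$

Select a uniform point $i\in J$ by successive halving. At each inactive part use an independent coin attached to that part. At the $l$th active part encountered, $A_l$, use the sign $s_l$. Let $\kappa$ be the number of active parts encountered. Put $D_l=D_{A_l}$ for $l\le\kappa$, and let $D_l$ be a fixed member of $\mathcal D$ otherwise.

Given the coins of the inactive parts, $D_l$ is a function of $s_1,\dots,s_{l-1}$. Also $\mathbb E[s_l\mathbb 1_{D_l}(\xi_i)]\ge\varepsilon\,\mathbb P(\kappa\ge l)$. Thus (3.8) gives

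$$\varepsilon K\,\mathbb P(\kappa\ge K)\le C\sqrt{dK}.$$

So $\mathbb P(\kappa\ge K)\le1/2$ for an integer $K\le Cd/\varepsilon^2$ that does not depend on $J$ or $\xi$. Restarting after every $K$ active parts gives $\mathbb P(\kappa\ge lK)\le2^{-l}$. Therefore

$$|J|^{-1}\sum_A|A|\,\mathbb 1_{\alpha^\xi(A)>\varepsilon}=\mathbb E\kappa\le2K,$$

which is Assumption 1 with $Cd$ in place of $\sigma^2$. □

3.2. *Proof of Theorem* 1. Take an estimator for length $L$ with $S\ge1/(L-1)+\eta$ for all arrays with marginals in $\mathcal P$. Let $\phi_j(x)$ be its probability of returning $j$ on the data $x\in E^L$.

A blind guess gives (2.2) if $n<2L$. Otherwise let $m$ be the largest power of two with $m\le n/(2L)$. Choose consecutive disjoint intervals $J_1,\dots,J_L$ of length $m+1$ in $\{1,\dots,n\}$. Let $T_i$ be uniform on the first $m$ points of $J_i$, independently of each other and of the data.

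The new estimator first draws $(j,l)$ uniformly from $\{1,\dots,L-1\}^2$. It forms the random function

$$g(x)=\phi_j(X_{T_1},\dots,X_{T_{l-1}},\,x,\,X_{T_{l+1}+1},\dots,X_{T_L+1}).$$

It then applies the walk estimator, with $N(\nu)=|\int x\,d\nu|$, to the $m+1$ numbers $g(X_i)$, $i\in J_l$.

Fix an array with marginals in $\mathcal P$. Then $(Y_{T_i},Z_{T_i+1})_{i\le L}$ is an array with the same marginals. Let $H_l$ be the law of its splice at $l$. We have

$$\sum_{j<L}H_j(\phi_j)\ge1+(L-1)\eta,\qquad\sum_{j<L}H_1(\phi_j)=1.$$

Hence $H_j(\phi_j)-H_1(\phi_j)\ge\eta$ for some $j$. By telescoping, there is $l\in\{2,\dots,j\}$ with

$$H_l(\phi_j)-H_{l-1}(\phi_j)\ge\eta/L.\tag{3.9}$$

Suppose the estimator draws this pair. As the change-point ranges over the first $m$ points of $J_l$, the observations that define $g$ do not change. The walk is therefore applied to splices of the single pair of $[0,1]$-valued sequences $(g(Y_i),g(Z_i))_{i\in J_l}$, which is independent of $T_l$. By (3.7), this pair satisfies Assumption 1 with $\sigma=1$. Inequality (3.9) says that

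$$\mathbb E\big[g(Y_{T_l})-g(Z_{T_l+1})\big]\ge\eta/L.$$

Proposition 1, with $f(x)=-x$, now gives

$$S(\hat k)\ge\frac1{L^2}\cdot\frac m{n-1}\exp(-CL^2/\eta^2).$$

Since $m>n/(4L)$, this proves (2.2) and hence the dichotomy. □

3.3. *Proof of Theorem* 2. We first show that a single linear inequality witnesses the absence of long ladders. Fix $c\ge0$ and $\ell\ge2$. Call a matrix $M$ with entries in $[0,1]$ *ladder-free* if there are no columns $i_1,\dots,i_\ell$ and rows $j_1,\dots,j_{\ell-1}$, in any order, such that

$$M_{j_pi_{q'}}-M_{j_pi_q}>c\qquad\text{whenever }q\le p<q'.$$

This property is closed and passes to submatrices.

LEMMA 3. *For every $\varepsilon>0$ there are $L$ and probability weights $(w_{ji})_{1\le j<i\le L}$ such that every ladder-free $L\times L$ matrix satisfies*

$$\sum_{j<i}w_{ji}(M_{ji}-M_{ij})\le c+\varepsilon.$$

PROOF. Suppose not. By the minimax theorem, for every $L$ there is a random ladder-free $L\times L$ matrix with

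$$\mathbb E(M_{ji}-M_{ij})\ge c+\varepsilon\qquad(j<i).\tag{3.10}$$

Pad these matrices with zeros and take a weak limit point of their laws on $[0,1]^{\mathbb N\times\mathbb N}$. This gives an infinite random matrix $M$ that satisfies (3.10) and is almost surely ladder-free. For an infinite matrix $A$, write

$$\Gamma(A)=\lim_s\lim_tA_{st}-\lim_t\lim_sA_{st}$$

whenever all the limits exist.

*Step* 1: *an averaged matrix with $\Gamma>c$.* The vectors $(M_{ji},M_{ij})_{j\ge1}$, indexed by $i$, are bounded in the Hilbert space with squared norm $\sum_j2^{-j}\mathbb E|\cdot|^2$. By weak compactness, Mazur's lemma and passage to a subsequence, there are finitely supported probabilities $\lambda_s$ on $\{s,s+1,\dots\}$ such that, almost surely, the limits

$$r_j=\lim_s\sum_i\lambda_s(i)M_{ji},\qquad r'_j=\lim_s\sum_i\lambda_s(i)M_{ij}$$

exist for all $j$. By (3.10), $\mathbb E(r_j-r_j')\ge c+\varepsilon$. Fatou's lemma gives $\mathbb E\limsup_s\lambda_s(r-r')\ge c+\varepsilon$.

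Fix a ladder-free realization for which this upper limit exceeds $c$, and put

$$A_{st}=\sum_{j,i}\lambda_s(j)\lambda_t(i)M_{ji}.$$

Then $\lim_tA_{st}=\lambda_s(r)$ and $\lim_sA_{st}=\lambda_t(r')$. After passing to a subsequence of $(\lambda_s)$, we have $\Gamma(A)>c$.

*Step* 2: *removing the averages* (compare [8, 11]). Suppose that $A_{st}=\sum_j\lambda_s(j)B_{jt}$, where $B$ has entries in $[0,1]$, and that $\Gamma(A)>c+2\eta$ with $\eta>0$. We claim that some sequence of rows and subsequence of columns of $B$ form a matrix with $\Gamma>c$.

Pass to a subsequence of columns along which $B_{jt}\to B_{j\infty}$ for all $j$. Put

$$I_t=\{j:B_{j\infty}-B_{jt}>c+\eta\}.$$

For all large $t$ we have $\lim_s\sum_j\lambda_s(j)(B_{j\infty}-B_{jt})>c+2\eta$, and so $\liminf_s\lambda_s(I_t)\ge\eta$.

Take a weak limit point of the images of $\lambda_s$ under the map $j\mapsto(\mathbb 1_{I_t}(j))_t\in\{0,1\}^{\mathbb N}$. Under this limit, each coordinate with large index equals $1$ with probability at least $\eta$. Its support therefore contains a point with infinitely many ones, say at $t_1<t_2<\cdots$. Consequently, for every $p$ we can choose $j_p\in I_{t_1}\cap\dots\cap I_{t_p}$.

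Pass to subsequences of $(j_p)$ and $(t_q)$ along which all the limits exist. For every $q$,

$$\lim_pB_{j_pt_q}\le\lim_pB_{j_p\infty}-c-\eta,$$

and the claim follows.

*Step* 3: *a ladder.* Apply Step 2 to the matrix of Step 1 to remove the averaging of rows. Replacing a matrix by one minus its transpose preserves $\Gamma$, so a second application removes the averaging of columns. We obtain a matrix $M'$, made of rows and columns of $M$, such that

$$v=\lim_s\lim_tM'_{st},\qquad v'=\lim_t\lim_sM'_{st}$$

satisfy $v-v'>c$. Choose $t_1,s_1,t_2,s_2,\dots$ successively, each sufficiently large. Then $M'_{s_pt_q}$ is as close as we wish to $v'$ for $q\le p$ and to $v$ for $q>p$. This contradicts the fact that $M$ is ladder-free. □

PROOF OF PART (a). Adding the functions $1-f$ to $\mathcal F$ does not change $\mathcal P_b$. Nor does it change $b_*$: a long ladder for the enlarged family has a long subladder using functions of only one kind, and reversing a ladder exchanges the two kinds. So assume that $\mathcal F$ is closed under $f\mapsto1-f$.

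Choose $c>b_*$ and $\eta>0$ with $c+2\eta\le b$. Choose $\ell$ so that there is no $c$-ladder of length $\ell$. Every matrix $(f_j(x_i))$ is then ladder-free. Take $L$ and $w$ from Lemma 3 with $\varepsilon=\eta$, and extend $w$ antisymmetrically. For $x\in E^{L+1}$ and $j\le L$, put

$$\psi_j(x)=\sup_{f\in\mathcal F}\sum_{i\le L}w_{ji}f(x_i).$$

Then $|\psi_j|\le1$, and Lemma 3 gives

$$\sum_j\psi_j(x)\le b-\eta\qquad\text{for all }x.\tag{3.11}$$

On the other hand, for any array of length $L+1$ with marginals in $\mathcal P_b$,

$$\sum_j\mathbb E\,\psi_j(X^j)\ge\sup_{f\in\mathcal F}\sum_{j<i}w_{ji}\big(Q(f)-P(f)\big)\ge b.\tag{3.12}$$

Consider the estimator that returns $j$ with probability

$$\frac1L+\frac1{2L}\Big(\psi_j(x)-\frac1L\sum_i\psi_i(x)\Big).$$

These numbers are nonnegative and sum to one. By (3.11) and (3.12), this estimator has $S\ge1/L+\eta/(2L^2)$. Thus $V_{L+1}(\mathcal P_b)>1/L$, and Theorem 1 applies. □

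PROOF OF PART (b). Fix $n$, an estimator and $\varepsilon\in(0,1)$, and take an integer $R\ge4n/\varepsilon$. Partition the set of laws on $\{1,\dots,n-1\}$ into finitely many classes of total variation diameter at most $\varepsilon/2$. Color each $n$-term subsequence of a long $b$-ladder by the class of the estimator's output law on it.

A subsequence of a $b$-ladder is a $b$-ladder. By Ramsey's theorem, there is therefore a $b$-ladder $x_1,\dots,x_{2R}$ whose $n$-term subsequences all give output laws within $\varepsilon/2$ of one law $\mu$.

Let $(U_i)$ be the stationary chain on $\{1,\dots,R\}$ that advances cyclically by one with probability $1-1/R$, and otherwise restarts from the uniform law. Put

$$Y_i=x_{U_i},\qquad Z_i=x_{R+U_i}.$$

The function $f_R$ of the ladder shows that $N(P-Q)\ge b$. With probability at least $1-2n/R\ge1-\varepsilon/2$ we have $U_1<\dots<U_n$, and then every $X^k$ is a subsequence of the ladder. The law of $\hat k(X^k)$ is therefore within $\varepsilon$ of $\mu$ for every $k$. In particular, $S(\hat k)\le1/(n-1)+\varepsilon$. □

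3.4. *Proof of Corollary* 1. If $d(\mathcal D)=\infty$, there are $1$-ladders of every length and Theorem 2(b) applies. The lower bound in (2.4) is Theorem 3. For the upper bound, let $K=\lfloor1/(4b^2)\rfloor$, which we may assume positive, and let $\eta>0$ be small.

Take independent stationary symmetric Markov chains $\xi^1,\dots,\xi^K$ on $\{0,1\}$, indexed by $\mathbb Z$. We say that $\xi^l$ *flips at* $t$ if $\xi^l_t\ne\xi^l_{t+1}$, and we give this event probability $p_l=\eta^{K+1-l}$. Choose $D\in\mathcal D$ and points $x_1\in D$, $x_0\notin D$. Let $X_i^k=x_1$ if

$$\Sigma_i=\mathbb 1_{i>k}+\sum_l\xi_i^l$$

exceeds $K/2$, and let $X_i^k=x_0$ otherwise. These are the splices of a stationary array with

$$Q(D)-P(D)=2^{-K}\binom K{\lfloor K/2\rfloor}\ge\frac1{2\sqrt K}\ge b.$$

Define a map $R_l$ on configurations $(\xi,k)$, $k\in\mathbb Z$, as follows.

- If $\xi^l$ flips at $k$, do nothing.
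- If $\xi_k^l=\xi^l_{k+1}=0$, let $k'$ be its first flip after $k$. Set $\xi^l=1$ on $(k,k']$ and replace $k$ by $k'$.
- If $\xi_k^l=\xi^l_{k+1}=1$, let $k'$ be its last flip before $k$. Set $\xi^l=0$ on $(k',k]$ and replace $k$ by $k'$.

The map $R_l$ is an involution that commutes with shifts and leaves $(\Sigma_i)$ unchanged. It only moves one flip, and the probability of a path segment depends only on its length and its number of flips. Hence $R_l$ preserves the product of the law of $\xi$ and counting measure on $k$.

For $v\in\{0,1\}^K$, let $k_v$ be the change-point of $R_K^{v_K}\circ\dots\circ R_1^{v_1}(\xi,k)$. Now take $k$ uniform on $\{1,\dots,n-1\}$. The displacement $k_v-k$ is finite, and its law does not depend on $k$ or $n$. Each of these compositions therefore changes the law of $(\xi,k)$ by $o(1)$ in total variation as $n\to\infty$. Since the data are unchanged,

$$\mathbb P(\hat k=k_v)=\mathbb P(\hat k=k)+o(1),\tag{3.13}$$

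uniformly over estimators.

For the same reason, each displacement made by $R_l$ in these compositions has, up to $o(1)$, absolute value $j\ge0$ with probability $p_l(1-p_l)^j$. Outside an event of probability at most $C2^K\eta^{1/3}+o(1)$, all these absolute values lie in the corresponding intervals $[\eta^{1/3}/p_l,\ \eta^{-1/3}/p_l]$. In that case, if $v$ and $v'$ first differ at $l$,

$$|k_v-k_{v'}|\ge(\eta^{1/3}-4\eta^{2/3})/p_l>0.$$

So the $2^K$ points $k_v$ are distinct outside this event. Summing (3.13) over $v$ gives

$$S(\hat k)\le2^{-K}+C2^K\eta^{1/3}+o(1).$$

Letting $n\to\infty$ and then $\eta\to0$ proves (2.4). □
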